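# The Exact Bias Exponent of Pairwise Learning from Positive-Unlabeled Implicit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking models for implicit feedback are trained without labeled negatives. The debiased pairwise loss of Liu, Luo and Wang replaces them with $N$ unlabeled and $M$ additional positive samples, and comes with an error bound of order $N^{-1/2}+M^{-1/2}$ relative to the supervised loss. We determine how small the bias of any loss on these samples can be. For bounded scores, the least worst-case bias lies between $cT^{-1}e^{-T}$ and $CT^{3}e^{-T}$, where $T=2\min(\alpha N,\beta M)$ and $\alpha,\beta$ are explicit functions of the score range and the class prior. This holds for every class prior and all $N,M$. The upper bound is attained by a polynomial loss that needs no extra score evaluations, and its gradient bias decays with the same exponent.

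## I. Introduction

Pairwise learning trains a model to score preferred items above other items, and it is a standard approach to collaborative filtering [1]. Implicit feedback records only the preferred items. Items drawn as negatives therefore come from an unlabeled population, of which a fraction $\tau^+$ is positive.

Liu, Luo and Wang [2] correct for this with the debiased pairwise loss (DPL), which compares each positive sample with $N$ unlabeled samples and $M$ further positives. Their main guarantee, for cosine scores, is

$$|\hat{\mathcal L}_{\rm DPL}-\mathcal L_{\rm sup}|\le e^2\sqrt{2\pi/N}+e^2\tau^+\sqrt{2\pi/M},\tag{1}$$

which they derive by estimating the expected deviation of the loss. The random part of this deviation averages out over mini-batches. The bias does not, and it changes the objective being optimized.

Two kinds of general tools reduce such a bias at a fixed sample size. Extrapolation and the jackknife give higher polynomial orders [3], [4]. Polynomial approximation can give exponential decay [5]. Applied here in the usual way, it either treats a positive sample as worth no more than an unlabeled one, or works on a rectangle on which the target can be singular. Neither approach identifies the best possible dependence on $N$ and $M$.

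In this paper we find that dependence. For scores in $[-r,r]$ and $\tau^-=1-\tau^+$, put

$$k=\frac{e^{2r}-1}{2},\qquad D=\frac{\tau^+}{\tau^-}k,\qquad \alpha=\operatorname{arsinh}\frac1{\sqrt k},\qquad \beta=\operatorname{arsinh}\frac1{\sqrt{\min(k,D)}},\tag{2}$$

and $T=2\min(\alpha N,\beta M)$. Theorem 1 shows that the least worst-case bias of any loss on DPL's samples is $e^{-T}$, up to a polynomial factor in $T$. To attain it we replace the logarithm in DPL by a two-sample U-statistic. When positives are the limiting resource, the exponent exceeds that of the Chebyshev correction by the factor $\beta/\alpha$, which is unbounded as $\tau^+\to0$. Theorem 2 shows that a lower-degree version keeps both an exponentially small bias and the deviation rate in (1).

## II. Preliminaries

### A. Notation

A sample $\mathbf x$ is a user-item pair with score $g(\mathbf x)\in[-r,r]$, where $r>0$. Cosine scores have $r=1$. The class-conditional distributions are $p^+$ and $p^-$, and the unlabeled distribution is $p=\tau^+p^++\tau^-p^-$. As in [2], the prior $\tau^+\in(0,1)$ is known. We write $s=\tau^+/\tau^-$ and $h(\mathbf x^+,\mathbf x)=\sigma(g(\mathbf x^+)-g(\mathbf x))$, where $\sigma$ is the sigmoid.

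The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $r$ and $\tau^+$ and may change between occurrences. A polynomial in $(u,v)$ has *bidegree at most* $(i,j)$ if its degree is at most $i$ in $u$ and at most $j$ in $v$. We order $\mathbb Z^2$ coordinatewise, and set $|m|=|m_1|+|m_2|$ and $T(m)=2\min(\alpha m_1,\beta m_2)$.

### B. Debiased Pairwise Loss

A data entry consists of independent samples

$$\mathbf x^+\sim p^+,\qquad \mathbf x_1,\dots,\mathbf x_N\sim p,\qquad \mathbf x'_1,\dots,\mathbf x'_M\sim p^+,$$

with $N,M\ge1$. We call $\mathbf x^+$ the anchor. The supervised objective of [2] is

$$\mathcal L_{\rm sup}=-\mathbb E_{\mathbf x^+}\log P_{\rm pn},\qquad P_{\rm pn}=\mathbb E_{\mathbf x^-\sim p^-}h(\mathbf x^+,\mathbf x^-).$$

DPL assigns an entry the loss $-\log\hat P_{\rm pn}$, where

$$\hat P_{\rm pn}=\frac1{N\tau^-}\sum_{i=1}^Nh(\mathbf x^+,\mathbf x_i)-\frac{\tau^+}{M\tau^-}\sum_{j=1}^Mh(\mathbf x^+,\mathbf x'_j).$$

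## III. Proposed Method

### A. Finite-Sample Bias

Fix the anchor. Put $a=\sigma(g(\mathbf x^+)-r)$ and $\tilde h(\mathbf x)=h(\mathbf x^+,\mathbf x)/a-1$. Since $\log\sigma$ is concave, the ratio $\sigma(y+r)/\sigma(y-r)$ decreases in $y$. It equals $1+k$ at $y=-r$, so $0\le\tilde h\le k$. Define

$$U_i=1+\tilde h(\mathbf x_i)/\tau^-,\qquad V_j=s\,\tilde h(\mathbf x'_j),$$

and let $u,v$ be their means given the anchor. Throughout, $\mu$ stands for $u-v$. The decomposition of $p$ gives $\mu=1+\mathbb E_{p^-}\tilde h=P_{\rm pn}/a$. Hence $(u,v)$ lies in the parallelogram

$$K=\{(u,v):\ 0\le v\le D,\ \ 1\le u-v\le1+k\}.$$

In this notation DPL is $-\log a-\log(\bar U-\bar V)$, with bars denoting sample means. The difference $\bar U-\bar V$ may be nonpositive, so in general it must be clipped. Even then, the curvature of the logarithm leaves the usual plug-in bias of order $1/N+1/M$. A smaller bias requires a different function of the samples.

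### B. Bias Correction

Let $\mathsf e_i(U)$ be the average of the $\binom Ni$ products of $i$ of the variables $U_1,\dots,U_N$ with distinct indices, with $\mathsf e_0=1$. Define $\mathsf e_j(V)$ in the same way. Given the anchor, $\mathsf e_i(U)\mathsf e_j(V)$ has mean $u^iv^j$.

For $S>0$, let $P_S=\sum a_{ij}u^iv^j$ be a best uniform approximation to $\log(u-v)$ on $K$ among polynomials of bidegree at most $(\lceil S/(2\alpha)\rceil,\lceil S/(2\beta)\rceil)$. If $S\le T$, this bidegree is at most $(N,M)$, and we define the *polynomial pairwise loss*

$$\ell_S=-\log a-\sum_{i,j}a_{ij}\,\mathsf e_i(U)\,\mathsf e_j(V).\tag{3}$$

Its bias is an approximation error:

$$\mathbb E\ell_S-\mathcal L_{\rm sup}=\mathbb E_{\mathbf x^+}\big[\log\mu-P_S(u,v)\big].\tag{4}$$

### C. Implementation

The coefficients $a_{ij}$ depend only on $r,\tau^+$ and $S$. They solve a convex minimax problem and can be stored before training. For each entry, expand $\prod_i(1+yU_i)$ and $\prod_j(1+yV_j)$ in powers of $y$. Dividing by binomial coefficients gives all the $\mathsf e_i(U)$ and $\mathsf e_j(V)$.

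**Complexity:** An entry needs the same $N+M+1$ score evaluations as DPL, and $O(N^2+M^2)$ further scalar operations.

## IV. Theoretical Analysis

We measure a loss against the best that its samples allow.

**Definition 1.** The minimax bias is

$$\mathcal B(N,M)=\inf_\ell\ \sup_{p^+,\,p^-,\,g}\ |\mathbb E\ell-\mathcal L_{\rm sup}|.$$

Here $\ell$ ranges over all integrable, possibly randomized, functions of the scores in one entry. It may depend on $r$ and $\tau^+$.

We use two classical expansions. For $y>0$, put $\omega=\exp(-2\operatorname{arsinh}y^{-1/2})$ and $x=\sin^2(\phi/2)\in[0,1]$. Then $|1-\omega e^{\mathrm i\phi}|^2=(1-\omega)^2(1+yx)$, so

$$-\log(1+yx)=2\log(1-\omega)+\sum_{j\ge1}\frac{2\omega^j}{j}\cos j\phi,\tag{5}$$

$$\frac1{1+yx}=\frac{1-\omega}{1+\omega}\Big(1+2\sum_{j\ge1}\omega^j\cos j\phi\Big).\tag{6}$$

The function $\cos j\phi$ is a polynomial of degree $j$ in $x$. Truncating (5) with $y=k$ gives a polynomial in $\mu$ of degree $d$, and hence of bidegree at most $(d,d)$, whose distance from $\log\mu$ on $K$ is at most

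$$\frac{2e^{-2\alpha(d+1)}}{(d+1)(1-e^{-2\alpha})}.\tag{7}$$

We call this the Chebyshev correction. We first bound the bias of every loss from below.

**Lemma 1.** For all $N,M\ge1$,

$$\mathcal B(N,M)\ge\max\left\{\frac{e^{-2\alpha(N+1)}}{N+1},\ \frac{e^{-2\beta(M+2)}}{M+2}\right\}.$$

*Proof.* Take a two-point sample space with scores $-r$ and $r$. Let $q^\pm$ be the mass that $p^\pm$ gives to the score $-r$. With $k'=\tanh r<k$,

$$\mathcal L_{\rm sup}=(\text{affine in }q^+)-q^+\log(1+kq^-)-(1-q^+)\log(1+k'q^-).$$

A polynomial in $x$ of degree less than $j$ has $j$-th cosine coefficient zero. Its uniform distance from a function is therefore at least half the absolute value of that function's $j$-th cosine coefficient.

First let $q^+=1$ and $q^-=x$. Then $\mathbb E\ell$ is a polynomial in $x$ of degree at most $N$. Eq. (5) with $y=k$ and $j=N+1$ gives the first bound.

Next let $s_*=\min(1,s)$, $q^-=s_*x$ and $q^+=1-q^-/s$. Since $\tau^+q^++\tau^-q^-=\tau^+$, the unlabeled distribution does not depend on $x$. Counting the anchor, $\mathbb E\ell$ is a polynomial of degree at most $M+1$. Moreover,

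$$\mathcal L_{\rm sup}=(\text{affine in }x)-\log(1+ks_*x)+\frac{s_*}{s}\int_{k's_*}^{ks_*}\frac{x^2}{1+yx}\,dy.$$

The integrand differs from $y^{-2}/(1+yx)$ by an affine function of $x$. By (6), its cosine coefficients of order at least two are positive. As $ks_*=\min(k,D)$, the coefficient of $\mathcal L_{\rm sup}$ of order $M+2$ is at least $2e^{-2\beta(M+2)}/(M+2)$. ∎

Each family in this proof varies only one of the two sampling distributions. The main task is to show that varying both creates no further exponential obstruction. For $\tau^+\ge1/2$ this follows from (7).

**Until the end of Lemma 3, assume $\tau^+<1/2$.** Then $k=\sinh^{-2}\alpha$, $D=\sinh^{-2}\beta$ and $\lambda:=\beta/\alpha>1$.

For $|z_1|,|z_2|<1$, put $\zeta_i=(1-z_i)/(1+z_i)$ and

$$f_1=\frac1{\lambda\zeta_1+\zeta_2},\quad f_2=\frac1{\lambda/\zeta_1+\zeta_2},\quad f_3=\frac1{\lambda\zeta_1+1/\zeta_2},\quad f_4=\frac1{\lambda/\zeta_1+1/\zeta_2}.$$

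Define two generating functions, with sums over $m\ge(0,0)$:

$$\begin{aligned}F(z)&=(\mu-1)f_1+(1+k-\mu)f_2+vf_3+(D-v)f_4=\textstyle\sum_mF_mz^m,\\ H(z)&=v\zeta_2+(D-v)/\zeta_2=\textstyle\sum_mH_mz^m.\end{aligned}$$

Their coefficients are real affine functions of $(u,v)$. They have three further properties.

*Positivity.* Each $\zeta_i^{\pm1}$, and hence each $f_i$, has positive real part. Thus $\operatorname{Re}F\ge0$ and $\operatorname{Re}H\ge0$ when $(u,v)\in K$.

*Degrees.* The coefficient of $u$ in $F$ is $f_1-f_2$, which vanishes at $z_1=0$. The coefficients of $v$ in $F$ and $H$ are $f_2-f_1+f_3-f_4$ and $\zeta_2-1/\zeta_2$, which vanish at $z_2=0$. Hence $F_m$ and $H_m$ have bidegree at most $m$. In particular, $F_0=(k+D)/(1+\lambda)$ and $H_0=D$.

*Coefficient bounds.* Put $\nu=(\lambda-1)/(\lambda+1)$. The four functions $f_i$ are $f_1(\pm z_1,\pm z_2)$, and

$$f_1=\frac{(1+z_1)(1+z_2)}{(\lambda+1)\,[\,1+\nu z_2-z_1(\nu+z_2)\,]}.$$

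For $|z_2|\le1$ we have $|\nu+z_2|\le|1+\nu z_2|\ne0$, and the inequality is strict if $|z_2|<1$. So in the closed unit bidisc the denominator can vanish only where $|z_1|=|z_2|=1$. Apply Cauchy's estimates on bidiscs slightly larger than those with radii $(e^{-2\alpha},1)$ and $(1,e^{-2\beta})$. This gives

$$|(f_i)_m|\le Ce^{T(m)-c|m|}.\tag{8}$$

For $\theta\in[0,1]$, write $\bar\theta=1-\theta$ and $\rho(\theta)=(e^{-2\theta\alpha},e^{-2\bar\theta\beta})$. At $z=\rho(\theta)$, the variables $\zeta_1,\zeta_2$ equal $t_1=\tanh\theta\alpha$ and $t_2=\tanh\bar\theta\beta$. Set

$$w(\theta)=\frac{\lambda(1-t_1^2)}{(\lambda t_1+t_2)(\lambda+t_1t_2)},\qquad \gamma(\theta)=\frac{\lambda t_2^3(1-t_1^2)}{(1-t_2^2)(1+\lambda t_1t_2)(t_1+\lambda t_2)}.$$

Both $w$ and $\gamma/\bar\theta^3$ extend to smooth positive functions on $[0,1]$. In particular $\sqrt\gamma$ is Lipschitz. The next lemma recovers $\mu$ from $F$ and $H$ at each point $\rho(\theta)$.

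**Lemma 2.** There is $c_0>0$ such that, for $0<\theta<1$ and all $(u,v)$,

$$F(\rho(\theta))+\gamma(\theta)H(\rho(\theta))=w(\theta)\mu-\delta(\theta),\qquad\text{with }\ \delta(\theta)\ge c_0\theta\bar\theta.$$

*Proof.* Direct substitution at $\rho(\theta)$ gives $f_1-f_2=w$ and $f_3-f_4=\gamma(1/t_2-t_2)$. Thus, in the variables $(\mu,v)$, the terms in $v$ cancel, and the identity holds with

$$\delta=w-kf_2-D\,\frac{f_3-t_2^2f_4}{1-t_2^2}\ \ge\ w-kf_2-\frac{Df_3}{1-t_2^2}.\tag{9}$$

For $y>0$ define

$$J(y)=\cosh^2(\theta\alpha)\,\frac{\sinh^2\bar\theta y}{\sinh^2y}\Big(1+\frac{t_1}{\alpha}\,y\coth\bar\theta y\Big).$$

The addition formula for $\sinh(\theta\alpha+\bar\theta\alpha)$ gives

$$J(\alpha)=\frac{\cosh\theta\alpha\,\sinh\bar\theta\alpha}{\sinh\alpha},\qquad 1-J(\alpha)=\frac{\sinh\theta\alpha\,\cosh\bar\theta\alpha}{\sinh\alpha}.$$

By concavity of $\tanh$, we have $t_2/\lambda\le\tanh\bar\theta\alpha$. Therefore

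$$\frac{kf_2}{w}=\frac{t_1(t_1+t_2/\lambda)}{(1-t_1^2)\sinh^2\alpha}\le\frac{\sinh\theta\alpha}{\sinh\alpha\,\cosh\bar\theta\alpha}\le1-J(\alpha).$$

Since $\lambda\ge1$, we also have

$$\frac{Df_3}{(1-t_2^2)w}=J(\beta)\,\frac{1+t_1t_2/\lambda}{1+\lambda t_1t_2}\le J(\beta).$$

Substituting both bounds in (9) gives $\delta\ge w\,(J(\alpha)-J(\beta))$.

The function $\varphi(y)=y\coth y$ has $\varphi(0)=1$, $\varphi'(0)=0$ and $\varphi''=2(\varphi-1)/\sinh^2y>0$. So it is increasing and convex on $[0,\infty)$. Using $t_1\le\theta\alpha$, and then convexity twice,

$$(\log J)'(y)\le-\frac{2(\varphi(y)-\varphi(\bar\theta y))}{y}+\theta\varphi'(\bar\theta y)\le-\frac{\varphi(y)-\varphi(\bar\theta y)}{y}\le-\theta\,\frac{\varphi(y)-1}{y}.$$

Integrating from $\alpha$ to $\beta$ gives $J(\beta)\le e^{-c\theta}J(\alpha)$. Finally, $J(\alpha)\ge\bar\theta\alpha/\sinh\alpha$ and $w\ge c$, so $\delta\ge c_0\theta\bar\theta$. ∎

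A fixed $\theta$ supplies only the exponents $\theta\alpha$ and $\bar\theta\beta$. To obtain $\alpha$ and $\beta$ together, we let $\theta$ vary over the lattice of bidegrees.

Call a real matrix $L$ indexed by a subset of $\mathbb Z^2$ *triangular* if $L(n,l)=0$ unless $l\le n$. Call it *accretive* if $y^\top Ly\ge0$ for all finitely supported real $y$. If $L$ has both properties, its $2\times2$ principal submatrices show that

$$|L(n,l)|\le2\sqrt{L(n,n)L(l,l)}.\tag{10}$$

**Lemma 3.** There are a triangular matrix $L$ on $\mathbb Z^2$, depending on $(u,v)$, and a vector $\Psi$, independent of $(u,v)$, such that:

1. $L(n,l)$ is a polynomial of bidegree at most $n-l$, and the diagonal entries are constants in $[c,C]$;
2. $L$ is accretive for every $(u,v)\in K$;
3. $L\Psi=\mu\Psi$, with absolutely convergent sums, and $ce^{T(n)}\le\Psi(n)\le Ce^{T(n)}$.

*Proof.* We will choose $\epsilon\in(0,1/4)$ and then $\eta>0$, both small and depending only on $r,\tau^+$. Until they are fixed, constants do not depend on $\eta$, and dependence on $\epsilon$ is shown by a subscript.

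*Step 1: a slowly varying weight.* Put

$$\psi(n)=\big(e^{-2\eta\alpha n_1}+e^{-2\eta\beta n_2}\big)^{-1/\eta},\qquad \theta_n=e^{-2\eta\alpha n_1}\psi(n)^\eta,\qquad d_n=\theta_n\bar\theta_n,$$

and write $\rho_n=\rho(\theta_n)$. Then $0<\theta_n<1$ and $2^{-1/\eta}e^{T(n)}\le\psi(n)\le e^{T(n)}$.

For $m\ge0$, set $X=2\alpha m_1$, $Y=2\beta m_2$ and $\Lambda(y)=\log(\theta_ne^{yX}+\bar\theta_ne^{yY})$. Then

$$\frac{\psi(n-m)}{\psi(n)}=e^{-\Lambda(\eta)/\eta},\qquad \rho_n^m=e^{-\Lambda'(0)}\le e^{-T(m)}.$$

For $y\ge0$ we have $0\le\Lambda''(y)\le d_n(X-Y)^2e^{y|X-Y|}$. Taylor's theorem gives

$$\Big|\frac{\psi(n-m)}{\psi(n)}-\rho_n^m\Big|\le C\eta\,d_n|m|^2e^{2\eta\beta|m|}\rho_n^m.\tag{11}$$

For $m=(0,j)$ we have $\theta_{n-m}=\theta_n/(\theta_n+\bar\theta_ne^{2\eta\beta j})$, so

$$|\theta_{n-m}-\theta_n|\le2\beta\eta\,d_n\,je^{2\eta\beta j}.\tag{12}$$

Write $n^-=n-(0,1)$. The same formulas give $\psi(n)/\psi(n^-)\le e^{2\beta}$, and $1/2\le d_{n^-}/d_n\le2$ once $e^{2\eta\beta}\le2$.

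*Step 2: an approximate eigenvector.* Let $\chi$ equal $1$ on $[0,1-2\epsilon]$ and $0$ on $[1-\epsilon,1]$, and be linear in between. Put $\xi_n=\chi(\theta_n)\sqrt{\gamma(\theta_n)}$, and define a triangular matrix by

$$L^0(n,n-m)=F_m+\xi_n\xi_{n-m}H_m\qquad(m\ge0).$$

For finitely supported real $y$ and $(u,v)\in K$,

$$\sum_{l\le n}y_nF_{n-l}\,y_l=\lim_{\varrho\uparrow1}\int\operatorname{Re}F(\varrho z)\,\Big|\sum_ny_nz^n\Big|^2\ge0,$$

where the integral is over the unit torus with normalized Haar measure. The same holds for $H$ with the vector $(\xi_ny_n)$. Hence $L^0$ is accretive on $K$.

We now estimate $(L^0\psi)(n)/\psi(n)$. All error bounds refer to its coefficients as an affine function of $(\mu,v)$.

By (8) and (11), for small $\eta$ the terms containing $F_m$ converge absolutely and sum to $F(\rho_n)+O(\eta d_n)$.

The terms containing $H_m$ vanish unless $\bar\theta_n>\epsilon$ and $m=(0,j)$. In that case $\rho_n^m\le e^{-2\epsilon\beta j}$. The $H_m$ are bounded, and $\chi\sqrt\gamma$ is bounded and Lipschitz. So for $\eta\le\epsilon/2$, (11) and (12) show that these terms converge absolutely and sum to $\xi_n^2H(\rho_n)+O_\epsilon(\eta d_n)$.

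The difference $(\gamma(\theta_n)-\xi_n^2)H(\rho_n)$ vanishes unless $\bar\theta_n\le2\epsilon$. In that case it is $O(\bar\theta_n^2)=O(\epsilon d_n)$, because $\gamma=O(\bar\theta^3)$ and $H(\rho(\theta))=O(1/\bar\theta)$.

Lemma 2 now yields real numbers $w_n,\delta_n,\kappa_n$ with

$$\frac{(L^0\psi)(n)}{\psi(n)}=w_n\mu-\delta_n+\kappa_nv,\tag{13}$$

$$|w_n-w(\theta_n)|+|\delta_n-\delta(\theta_n)|+|\kappa_n|\le(C\epsilon+C_\epsilon\eta)\,d_n.$$

Fix $\epsilon$, and then $\eta$, so small that for all $n$

$$c\le w_n\le C,\qquad \tfrac12c_0d_n\le\delta_n\le C,\qquad De^{2\beta}|\kappa_n|\le\tfrac14c_0d_n.$$

*Step 3: an exact eigenvector.* Let $L^1$ have only the entries

$$L^1(n,n)=\delta_n,\qquad L^1(n,n^-)=-\kappa_nv\,\psi(n)/\psi(n^-).$$

On $K$ we have $|L^1(n,n^-)|\le c_0d_n/4$. In row $n$ of the symmetric part of $L^1$, the off-diagonal entries have absolute sum at most $\frac12\cdot\frac{c_0}4(d_n+2d_n)\le\delta_n$. So $L^1$ is accretive by diagonal dominance.

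By (13), $((L^0+L^1)\psi)(n)=\mu w_n\psi(n)$. Set

$$L(n,l)=\frac{(L^0+L^1)(n,l)}{\sqrt{w_nw_l}},\qquad \Psi(n)=\sqrt{w_n}\,\psi(n).$$

Properties 2 and 3 follow. For property 1, recall that $F_m$ and $H_m$ have bidegree at most $m$, and note that $L^1(n,n^-)$ has bidegree at most $(0,1)$. The diagonal entries are $(F_0+\xi_n^2D+\delta_n)/w_n\in[c,C]$. ∎

Since $\mu$ is an eigenvalue of $L$, the logarithm of a finite section of $L$ gives an approximation to $\log\mu$.

**Lemma 4.** For every $\tau^+\in(0,1)$ and $S>0$,

$$\sup_K|P_S-\log\mu|\le C(1+S)^3e^{-S}.$$

*Proof.* If $\tau^+\ge1/2$, then $\beta=\alpha$ and (7) applies. Otherwise take $L$ and $\Psi$ from Lemma 3. Let $n_*=(\lceil S/(2\alpha)\rceil,\lceil S/(2\beta)\rceil)$ and $Q=\{n:0\le n\le n_*\}$. Denote restrictions to $Q$ by a subscript. For $t\ge0$ define

$$R_t=(L_Q+tI)^{-1},\qquad \Pi_t=\frac{(R_t\Psi_Q)(n_*)}{\Psi(n_*)}.$$

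The matrix $L_Q+tI$ is triangular, and its diagonal is positive and independent of $(u,v)$. So $R_t(n,l)$ is a linear combination, with coefficients independent of $(u,v)$, of products $\prod_iL(l_i,l_{i-1})$ over chains $l=l_0<\dots<l_j=n$. Each product has bidegree at most $n-l$. Thus $\Pi_t$ is a polynomial of bidegree at most $n_*$, and it is continuous in $t$.

Fix $(u,v)\in K$. For $n\in Q$ let $b(n)=\sum_{l\notin Q}L(n,l)\Psi(l)$. The eigenvector equation gives $(L_Q+tI)\Psi_Q+b=(\mu+t)\Psi_Q$. Applying $R_t$, we obtain

$$\Pi_t-\frac1{\mu+t}=\frac{(R_tb)(n_*)}{(\mu+t)\Psi(n_*)}.\tag{14}$$

The inverse of an accretive matrix is accretive, and $R_t(n,n)=1/(L(n,n)+t)$. By (10), all entries of $R_t$ are at most $C/(1+t)$ in absolute value, and all entries of $L$ are at most $C$. Therefore

$$|b(n)|\le C\sum_{l\le n_*,\ l\notin Q}e^{T(l)}\le C(1+S).$$

For the last inequality, bound $T(l)$ by $2\alpha l_1$ when only $l_1$ is negative, by $2\beta l_2$ when only $l_2$ is negative, and by $\alpha l_1+\beta l_2$ when both are.

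Since $|Q|\le C(1+S)^2$, $\Psi(n_*)\ge ce^S$ and $\mu\ge1$, Eq. (14) gives

$$\sup_K\Big|\Pi_t-\frac1{\mu+t}\Big|\le\frac{C(1+S)^3e^{-S}}{(1+t)^2}.$$

Now $\log\mu=\int_0^\infty\big(\frac1{1+t}-\frac1{\mu+t}\big)dt$. Hence $\int_0^\infty\big(\frac1{1+t}-\Pi_t\big)dt$ converges uniformly on $K$ and is within $C(1+S)^3e^{-S}$ of $\log\mu$. It lies in the finite-dimensional space of polynomials of bidegree at most $n_*$. The best approximation $P_S$ does at least as well. ∎

We can now prove the main result.

**Theorem 1.** For every $r>0$ and $\tau^+\in(0,1)$ there are $c,C>0$ such that, for all $N,M\ge1$ and $T=2\min(\alpha N,\beta M)$,

$$c\,T^{-1}e^{-T}\ \le\ \mathcal B(N,M)\ \le\ \sup_{p^+,\,p^-,\,g}|\mathbb E\ell_T-\mathcal L_{\rm sup}|\ \le\ C\,T^3e^{-T}.$$

Suppose also that the scores $g_\Theta(\mathbf x)\in[-r,r]$ are continuously differentiable in the model parameters $\Theta$, with $\|\nabla_\Theta g_\Theta(\mathbf x)\|\le G$. Then

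$$\|\mathbb E\nabla_\Theta\ell_T-\nabla_\Theta\mathcal L_{\rm sup}\|\le CG\,T^5e^{-T}.$$

*Proof.* Note that $T\ge2\alpha$. The lower bound follows from Lemma 1, and the upper bound from (4) and Lemma 4.

For the gradient, let $\Delta_S=P_{S+1}-P_S$. It has total degree $O(1+S)$, and $|\Delta_S|\le C(1+S)^3e^{-S}$ on $K$. Markov's inequality says that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has derivative bounded by $d^2$ there [6]. In the coordinates $(\mu,v)$ the set $K$ is a rectangle, so the inequality applies in each variable to each term of $\log\mu-P_S=\sum_{j\ge0}\Delta_{S+j}$. This gives

$$\sup_K\|\nabla_{(u,v)}(P_S-\log\mu)\|\le C(1+S)^5e^{-S}.\tag{15}$$

Since $a\ge\sigma(-2r)$, the variables $\log a$, $U_i$ and $V_j$ are bounded, and their $\Theta$-gradients have norm at most $CG$. We may therefore differentiate (4) under the expectations. The chain rule and (15) give the claim. ∎

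If $M\ge N$ or $\tau^+\ge1/2$, then (7) and Lemma 1 show that $\mathcal B(N,M)$ has order exactly $T^{-1}e^{-T}$. Lemmas 2–4 are needed when $M<N$ and $\tau^+<1/2$.

The argument behind (1) also controls the random deviation of a single entry. Lowering the degree by a constant factor lets us keep that control.

**Theorem 2.** There is $c_1\in(0,1)$, depending only on $r,\tau^+$, with the following property. If $\min(N,M)\ge1/c_1$, then $\ell_{c_1T}$ has bias at most $CT^3e^{-c_1T}$, and for every anchor

$$\mathbb E\big[(\ell_{c_1T}+\log P_{\rm pn})^2\mid\mathbf x^+\big]=\frac1{(\tau^-P_{\rm pn})^2}\Big(\frac{\operatorname{Var}_ph}{N}+\frac{(\tau^+)^2\operatorname{Var}_{p^+}h}{M}\Big)+O(T^{-2}).$$

*Proof.* The bias bound follows from (4) and Lemma 4.

Bernstein's inequality says that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $\varrho^d$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho$ [6]. Apply it in $\mu$ and in $v$, with $\varrho>1$ close to $1$. Then $|\Delta_S|\le C(1+S)^3e^{-S/2}$ on a fixed complex neighborhood of $K$. Telescoping from an index in $(0,1]$ shows that the $P_S$ are uniformly bounded there.

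Let $b_{ij}$ be the Taylor coefficients of $P_S$ at the true means $(u,v)$. By Cauchy's estimates and the boundedness of $U$ and $V$, there is $A\ge1$, depending only on $r,\tau^+$, such that

$$b_{ij}^2(\operatorname{Var}U)^i(\operatorname{Var}V)^j\le CA^{i+j}.$$

By the binomial theorem, the sum in (3) equals $\sum b_{ij}\mathsf e_i(U-u)\mathsf e_j(V-v)$. These terms are orthogonal, as in Hoeffding's decomposition [7], so

$$\operatorname{Var}(\ell_S\mid\mathbf x^+)=\sum_{i+j\ge1}\frac{b_{ij}^2(\operatorname{Var}U)^i(\operatorname{Var}V)^j}{\binom Ni\binom Mj}.$$

Take $c_1=1/(4A)$ and $S=c_1T$. Only indices $i\le2c_1N$ and $j\le2c_1M$ occur. Since $\binom Ni\ge(N/i)^i$, each term is at most $C(Ai/N)^i(Aj/M)^j$, and each of these $i+j$ factors is at most $1/2$. A term with $i+j\ge2$ is therefore at most $C(i+j)^22^{-i-j}/\min(N,M)^2$. These terms sum to $O(T^{-2})$.

By (15), both $b_{10}$ and $-b_{01}$ equal $1/\mu+O(T^{-2})$. The two terms with $i+j=1$ thus give the stated leading expression. The squared conditional bias is $O(T^{-2})$ by Lemma 4. ∎

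The leading expression in Theorem 2 is the first-order (delta-method) variance of DPL itself.

## V. Numerical Illustration

By Theorem 1, the smallest sample sizes that permit worst-case bias $\varepsilon$ satisfy, as $\varepsilon\to0$,

$$N=\frac{\log(1/\varepsilon)}{2\alpha}+O\big(\log\log(1/\varepsilon)\big),\qquad M=\frac{\log(1/\varepsilon)}{2\beta}+O\big(\log\log(1/\varepsilon)\big).$$

The bias-optimal ratio $M/N$ therefore tends to $\alpha/\beta$. Table I evaluates (2) for cosine scores.

**Table I. Bias exponents per sample for $r=1$**

| $\tau^+$ | Unlabeled, $2\alpha$ | Positive, $2\beta$ | Optimal $M/N$ |
|---|---|---|---|
| $\ge0.5$ | 1.07 | 1.07 | 1.00 |
| 0.25 | 1.07 | 1.72 | 0.62 |
| 0.10 | 1.07 | 2.58 | 0.41 |
| 0.01 | 1.07 | 4.84 | 0.22 |

The Chebyshev correction (7) has exponent $1.07\min(N,M)$ in every row. The constant $C$ in Theorem 1 has not been optimized, so the table compares rates only.

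## VI. Related Work

### A. Debiased Contrastive Learning

The mixture correction in DPL comes from positive-unlabeled risk rewriting [8] and the debiased contrastive loss of Chuang et al. [9], who prove an error bound of the same order as (1). The sampling model and the target $\mathcal L_{\rm sup}$ used here are those of [2].

The target is also an instance of conditional stochastic optimization [10]. For that problem, He and Kasiviswanathan [3] obtain bias of any fixed polynomial order by extrapolation. Randomly truncated series can remove the bias of a logarithm altogether [11], but they use an unbounded random number of samples. Lemma 1 rules this out for an entry of fixed size.

### B. Bias Correction by Polynomial Approximation

Estimating an approximating polynomial without bias, as in (3), is an established method [4], [12]. So is the observation behind Lemma 1, that every estimator has a polynomial mean under binomial sampling. Mohri, Schneider and Zhong [13] use both for logarithmic rewards. They obtain an optimal weighted bias of inverse-square order for one binomial sample whose parameter may approach zero.

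The closest two-sample result we know is that of Beyhum et al. [5]. They prove exponentially small bias in panel models, and treat an example with two binomial samples by tensor-product Chebyshev interpolation. Here that method would need the rectangle $[1,1+k+D]\times[0,D]$ around $K$, on which $\log(u-v)$ is singular once $D\ge1$. For $D<1$, applying (5) on the edges $v=D$ and $u=1$ shows that approximation on this rectangle replaces $\alpha$ and $\beta$ by at most

$$\operatorname{arsinh}\sqrt{\frac{1-D}{k+D}}<\alpha\qquad\text{and}\qquad\operatorname{arsinh}\sqrt{\frac{1-D}{D}}<\beta.$$

Bos and Levenberg [14] characterize approximation rates for general notions of degree through an extremal function. We know of no earlier evaluation of the bidegree rate for $\log(u-v)$ on $K$. Our contribution is that rate and the construction in Lemmas 2–4. Two ingredients of the construction are borrowed. Inequality (10) is a matrix form of Carathéodory's coefficient bound, and $\log\psi$ is the exponential-weights potential from prediction with expert advice [15].

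## VII. Conclusion

We have shown that the samples used by DPL allow a bias of $\exp(-2\min(\alpha N,\beta M))$ up to a polynomial factor, and that no loss on those samples has a better exponent. The result assumes bounded scores and a known class prior, and we have not tested its effect on ranking accuracy. Two questions remain open: the exact polynomial factor when $M<N$ and $\tau^+<1/2$, and whether the optimal exponent of Theorem 1 can be combined with the variance of Theorem 2.
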